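# Streamed Approximate Counting without a Random Oracle

Claude

*Autonomous unpublished manuscript*

### Exact Unbiasedness at the Best Area Cutting Constant

## ABSTRACT

The martingale estimator underlies the most space-efficient known methods for counting the distinct elements of a single stream. Its guarantees rest on a fully random hash function whose storage is not counted. This paper removes that assumption. For every $\eta>0$ we give an algorithm that, on any stream fixed in advance from a universe of size $U$, is exactly unbiased and has relative standard error at most $\epsilon$. It never uses more than $(\kappa+\eta)\epsilon^{-2}+O_\eta(\log U)$ bits, hash functions included, where $\kappa<1.629$.

This paper also strengthens the optimality theory of the martingale estimator. The constant $\kappa$ is defined by a variational formula. As $\epsilon\to0$, no area cutting process that is accurate up to cardinalities superpolynomial in $1/\epsilon$ has a smaller constant, even with a random oracle, entropy coding, and any estimator based on its history. We prove $\kappa\ge\pi^2/(12\ln2)>1.186$, but do not determine its exact value. Finally, the martingale estimator has minimum variance at all fixed cardinalities before saturation exactly when its sequence of areas is deterministic.

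**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Probabilistic algorithms

**Keywords:** distinct elements, martingale, limited independence, unbiased estimation

## 1. INTRODUCTION

Databases and network monitors often need the number $n$ of distinct elements in a stream that is too large to store. The error per bit determines the cost of each count. Bias also matters, since it does not average out when many estimates are added.

Existing methods fall into two groups. The first assumes a *random oracle*, a fully random hash function that costs nothing to store. In this model Ting [17] and Cohen [5] introduced the unbiased martingale estimator. It applies to every sketch that ignores duplicates, which Ting calls an *area cutting process*. Pettie, Wang and Yin [14] combined it with a compressed sketch [13] to reach relative variance $\epsilon^2$ with about $1.629\,\epsilon^{-2}$ bits, with high probability. They proved this constant optimal for the subclass of linearizable sketches. Jiang, Wang and Yao [10] showed that the corresponding constant for that subclass rises to $1.820$ when memory has a fixed capacity.

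The second group pays for its hash functions. Kane, Nelson and Woodruff [11] use $O(\epsilon^{-2}+\log U)$ bits, matching the lower bounds in [1, 9]. Their leading constant is large, and their guarantee bounds neither bias nor variance. An exactly unbiased method without an oracle is known [12], based on [4]. It stores at least on the order of $\epsilon^{-2}$ whole elements, at $\log U$ bits each.

This paper obtains the advantages of both groups. For every $\eta>0$, Theorem 8 gives an estimator $\hat n$ that uses no oracle and satisfies
$$\mathbb E\hat n=n,\qquad \operatorname{Var}\hat n\le\epsilon^2n^2,\qquad \text{space}\le(\kappa+\eta)\epsilon^{-2}+O_\eta(\log U)\text{ bits}$$
for every stream fixed in advance. The space bound holds on every run. After preprocessing and initialization, updates take constant expected amortized time. The constant $\kappa$ is at most that of [14], and it is the best constant of any area cutting process in the sense of Theorem 3.

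The main idea is to run many small martingale estimators and to *audit* a few of them at random. Small estimators need only limited independence. Each remaining source of bias is cancelled exactly by a correction of negligible size and variance.

We also address two gaps in the theory. Ting proved optimality only at times when the sketch is modified, and left fixed $n$ open. The optimality theorem of [14] assumes that every increment of the estimate is conditionally unbiased. Theorems 1 and 2 treat fixed $n$ without that assumption. Theorems 3 and 4 give a lower bound that does not need linearizability.

Section 2 fixes notation and Section 3 treats optimality. Section 4 builds the small estimators, Section 5 builds the audits, and Section 6 combines them.

## 2. PROBABILISTIC COUNTING

Logarithms and entropies are in base 2 unless written $\ln$. Hash functions with a constant degree of independence are truncations of random polynomials over binary fields. Distinct components always use independent randomness.

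### 2.1 Area cutting processes and martingales

An *area cutting process* is a deterministic finite automaton that is never modified by a symbol it has read before. Under a random oracle, distinct elements supply independent uniform symbols from a finite alphabet $\Sigma$. Let $S_n$ be the state after $n$ such symbols. Let $F(s)$ be the set of symbols that modify $s$, and let $q(s)=|F(s)|/|\Sigma|$ be its *area*.

A symbol outside $F(s)$ could have just been read, so it can never modify a later state. Hence $F$ strictly shrinks with each modification. The *path* is the sequence of distinct states visited. An *estimator* for the process is any real function of the path.

While areas are positive, the martingale estimator is unbiased [5, 17], and its variance is known [14]:
$$\hat N_n=\sum_{i<n}\frac{1(S_{i+1}\ne S_i)}{q(S_i)},\qquad \operatorname{Var}\hat N_n=\sum_{i<n}\mathbb E\,\frac{1-q(S_i)}{q(S_i)}.\tag{1}$$

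### 2.2 The cost of a process

Call a process *terminating* if its initial area is positive and it has exactly one reachable state of area zero. Feed it symbols at the points of a rate one Poisson process. Let $S(t)$ be the state at time $t$, with entropy $H(t)$ and expected area $f(t)$. Both functions are continuous and decay exponentially, and $H(t)=O(\sqrt t)$ near zero. Define
$$\mathcal H=\int_0^\infty H(t)\frac{dt}t,\qquad T=\int_0^\infty f(t)\,dt,\qquad \kappa=\inf\frac{\mathcal H}{2T},\tag{2}$$
where the infimum is over terminating processes.

A single bit that is set by any symbol has $T=1$. Its value of $\mathcal H$ is the constant
$$H_0=\frac1{\ln2}+\sum_{k\ge1}\frac{\log(1+1/k)}k$$
of [13]. Thus $\kappa\le H_0/2=1.6286\ldots$, which is the constant of [14].

| Symbol | Description |
|---|---|
| $n,\ U$ | Cardinality and universe size |
| $q(s)$ | Area of state $s$ |
| $M,\ v$ | Bits and relative variance bound of a sketch |
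| $N$ | Largest cardinality handled by a small estimator |
| $m$ | $\lceil\epsilon^{-2}\rceil$ |
| $B$ | Number of small estimators in a bank |
| $R,\ Q$ | Number of scales averaged, and their ratio |

Table 1: Table of symbols

## 3. OPTIMALITY

### 3.1 Optimality at a fixed cardinality

An element that leaves the sketch unchanged cannot be told apart from an element that never arrived. A related sampling argument appears in [6]. Here the observation gives a variance bound for every estimator.

**THEOREM 1.** *Let $\delta_n$ be the value of an estimator after $n$ distinct elements. Suppose $o_i=\mathbb E[q(S_i)/(1-q(S_i))]\in(0,\infty]$ for $i<n$. Then*
$$\operatorname{Var}\delta_n\ge(\mathbb E\delta_n-\mathbb E\delta_{n-1})^2\sum_{i<n}\frac1{o_i}.$$

PROOF. The path $\omega_i$ after $i$ elements is a time-homogeneous Markov chain. Let $g_r(\omega)$ be the expected estimate $r$ elements after $\omega$. Then $g_{n-i}(\omega_i)$ is a martingale ending at $\delta_n$. Put $d_i=g_{n-i}(\omega_i)-g_{n-i-1}(\omega_i)$, so that $\mathbb Ed_i=\mathbb E\delta_n-\mathbb E\delta_{n-1}$.

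Condition on $\omega_i$ and write $q=q(S_i)$. The next increment has mean zero. With probability $1-q$ the path is unchanged and the increment is $-d_i$. Hence $d_i=0$ if $q=0$. Otherwise the conditional variance is at least
$$d_i^2(1-q)+d_i^2(1-q)^2/q=d_i^2(1-q)/q.$$
By Cauchy–Schwarz its expectation is at least $(\mathbb Ed_i)^2/o_i$. Sum over $i$. □

For unbiased estimators, this bound differs from (1) only in the order of a reciprocal and an expectation. The proof also applies to continuous hash values when the estimates have finite variance.

For example, Min-count with $k\ge2$ samples has $q(S_i)\sim Beta(k,i-k+1)$ for $i\ge k$. For $n>k$, the lower bound and the variance of the martingale estimator are, respectively,
$$\frac{(n-k)(n-k-1)}{2k}\qquad\text{and}\qquad\frac{(n-k)(n-k+1)}{2(k-1)}.$$
The martingale estimator is therefore nearly optimal for this sketch. Exact optimality is rare.

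**THEOREM 2.** *Suppose every state reachable with fewer than $n^*$ modifications has positive area. Among estimators unbiased for all $n\le n^*$, the martingale estimator has minimum variance at every $n\le n^*$ if and only if, for each $k<n^*$, the area after $k$ modifications is the same on all paths.*

PROOF. Let $K$ be the number of modifications. After $n\le n^*$ elements, $K\le n$ and $P(K=n)>0$. Solving a triangular system gives a unique unbiased estimator of the form $g(K)$.

Suppose $\hat N$ has minimum variance. Assume inductively that $\hat N=g(K)$ on paths with $K<n$. Unbiasedness at $n$ gives $\mathbb E(\hat N_n\mid K=n)=g(n)$, so
$$\operatorname{Var}\hat N_n=\operatorname{Var}g(K)+P(K=n)\operatorname{Var}(\hat N_n\mid K=n).$$
Thus $\hat N=g(n)$ whenever $K=n$. It follows that the area after $k$ modifications is $1/(g(k+1)-g(k))$.

Conversely, suppose the areas are constants. The law of the path given $K$ then does not depend on $n$. Conditioning any unbiased estimator on $K$ yields $g(K)=\hat N$ and does not increase the variance. □

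The condition holds for linear counting and the S-bitmap. It fails for HyperLogLog.

### 3.2 Optimality across sketches

The next theorem explains definition (2). Only the entropy of the current state is charged. The estimator may be biased, and it may inspect the whole path for free.

**THEOREM 3.** *Consider a sequence of area cutting processes with estimators. Suppose that $S_n$ has entropy at most $M$ for all $n$, and that the mean squared error is at most $vn^2$ for $0\le n\le2\nu$. If $v\to0$ and $\log\nu/\log(1/v)\to\infty$, then $\liminf Mv\ge\kappa$.*

PROOF. By decreasing $\nu$ we may assume $\ln\nu=o(1/v)$. Attach a coin to each symbol so that it is used only with probability $p=1/\lceil1/v\rceil$, and divide the estimate by $p$. For $v^{-3}\le n\le2\nu$, the root mean squared error of this thinned process is at most
$$\sqrt{v(n^2+n/p)}+\sqrt{n/p}=(1+o(1))\sqrt v\,n.$$
Let $f_i>0$ be its expected area after $i$ elements. All its areas are at most $p$, so $o_i\le f_i/(1-p)$.

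Let $v^{-3}\le n\le\nu$ and $n'=n+\lceil v^{1/4}n\rceil$. The biases at $n$ and $n'$ are $O(\sqrt v\,n)$. The expected estimate therefore increases by at least $1-O(v^{1/4})$ at some step in $(n,n']$. Theorem 1 at that step, followed by Cauchy–Schwarz, gives
$$\sum_{i<n}\frac1{f_i}\le(1+o(1))vn^2,\qquad \sum_{i<n}i^2f_i\ge(1-o(1))\frac{n^2}{4v}.$$
Multiply the second inequality by $2/n^3$ and sum over $v^{-3}\le n\le\nu$. Since $\sum_{n>i}2/n^3\le1/i^2$,
$$\sum_{i<\nu}f_i\ge(1-o(1))\frac{\ln\nu}{2v}.\tag{3}$$

Attach a second coin that, with probability $1/J$, sends the process to a new absorbing state. Take $J=\lceil\nu/v\rceil$. The resulting process is terminating. Its $T$ equals the sum of its expected areas after $0,1,2,\ldots$ symbols. Hence $T\ge(1-v)\sum_{i<\nu}f_i$.

Given no absorption by time $t$, the number $D$ of symbols used is Poisson with mean at most $t$. Writing $h_2$ for binary entropy and $\operatorname{Ent}$ for entropy,
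$$H(t)\le h_2(e^{-t/J})+e^{-t/J}\big(\operatorname{Ent}(D)+M\min(1,t)\big).$$
Here $\operatorname{Ent}(D)$ is $O(\sqrt t)$ for $t\le1$ and $O(1+\log t)$ otherwise. Thus $\mathcal H\le M(\ln J+2)+O(\ln^2J)$. Since $\ln J\sim\ln\nu$, inequality (3) yields
$$\kappa\le\frac{\mathcal H}{2T}\le(1+o(1))Mv+O(v\ln\nu).$$
The last term tends to zero. □

To bound $\kappa$ from below, we add up the information that the state retains about each earlier moment. This decomposition resembles the streaming information cost of [3].

**THEOREM 4.** $\kappa\ge\pi^2/(12\ln2)$.

PROOF. Fix a terminating process and let $\varphi(u)=-\ln(1-u)$. Cut $[0,t]$ into intervals of length $\Delta$, and let $W_i$ be the word of symbols in interval $i$. Measuring information in nats,
$$H(t)\ln2=\sum_iI(S(t);W_i\mid W_{<i}).$$
Given $W_{<i}$, the mutual information is an average over $W_i$ of relative entropies. Keep only the one-letter words, which have total probability $\Delta e^{-\Delta}$.

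If $W_i=y$, then $y\notin F(S(t))$ surely. The corresponding relative entropy is therefore at least $\varphi(\pi_y)$, where $\pi_y=P(y\in F(S(t))\mid W_{<i})$. Let $s$ be the left end of the interval, and take $y$ uniform. Then $\mathbb E\pi_y=f(t)$. Also, $\pi_y$ vanishes outside the event $y\in F(S(s))$, which has probability $f(s)$. Jensen's inequality gives
$$\mathbb E\varphi(\pi_y)\ge f(s)\,\varphi(f(t)/f(s)).$$

Let $\Delta\to0$, apply Fatou's lemma, and substitute $s=ut$. Integrating against $dt/t$ gives
$$\mathcal H\ln2\ge\int_0^1\!\!\int_0^\infty f(ut)\,\varphi\Big(\frac{f(t)}{f(ut)}\Big)dt\,du\ge\int_0^1\frac Tu\varphi(u)\,du=\frac{\pi^2}6T.$$
The second inequality is Jensen's for the measure $f(ut)\,dt$, which has mass $T/u$. □

## 4. FROM AREA CUTTING PROCESSES TO SMALL ESTIMATORS

We now pack a nearly optimal process into a few machine words. The construction runs copies of the process at geometrically spaced rates, an idea used for single bits in [13]. We call the result a *core*.

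**THEOREM 5.** *Fix $\eta>0$. For every sufficiently large power of two $N$, there is an automaton with $M=\Theta(\log N)$ bits of state that reads $O(\log N)$-bit symbols and ignores any symbol it has read before. It outputs a multiple $Y$ of $N^{-4}$ in $[0,N^2]$. After $n\le N$ independent uniform symbols,*
$$|\mathbb EY-n|\le N^{-2},\qquad \mathbb E(Y-n)^2\le v\,n(n-1),\qquad v=(\kappa+\eta)/M.$$

PROOF. Choose a terminating process with $\mathcal H/2T<\kappa+\eta/2$, and a small $\delta>0$. Let $b=\lceil C\ln N\rceil$, with $C$ chosen last. The constants in $\Omega(b)$ below do not depend on $C$.

Run $J=\lceil2b\ln N\rceil$ copies of the process, with rates $p_j=\delta e^{-j/b}$. An *ideal symbol* gives each copy $j$ an independent word of $Poisson(p_j)$ uniform letters. After $n$ ideal symbols the copies are independent, and copy $j$ is distributed as $S(np_j)$.

We use the following fact about Riemann sums. If $u$ is continuous, is $O(\sqrt t)$ at zero, and decays exponentially, then as $b\to\infty$,
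$$\frac1b\sum_{j\in\mathbb Z}u(xe^{-j/b})\to\int_0^\infty u(t)\frac{dt}t\quad\text{uniformly in }x>0.\tag{4}$$

*The estimate.* Let $q_j$ be the area of copy $j$ after $n$ symbols. Let $K_n$ count the copies modified by the next symbol. Given the past, $K_n$ is a sum of independent indicators with mean
$$\lambda_n=\sum_j(1-e^{-p_jq_j})\ge(1-\delta)\sum_jp_jq_j.$$
Choose a large constant $n_0$. For $n_0\le n\le N$, the points $np_j$ span the interval $[\delta/N,\delta n_0/2]$. Hence (4) gives
$$\sum_j\mathbb E(np_jq_j)\ge(1-\delta)bT,\qquad \sum_j\mathbb E(np_jq_j)^2=O(b).$$
A sum of independent nonnegative variables $X_j$ falls $x$ below its mean with probability at most $\exp(-x^2/(2\sum_j\mathbb EX_j^2))$. Except with probability $e^{-\Omega(b)}$, it follows that
$$\lambda_n\ge(1-3\delta)bT/n.\tag{5}$$

Define an ideal estimate by $Y_n^*=n$ for $n\le n_0$. Each later increment is $K_n/\lambda_n$ if (5) holds, and 1 otherwise. Then $Y_n^*-n$ is a martingale, and
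$$\operatorname{Var}Y_n^*\le\frac{n(n-1)}{2(1-3\delta)bT}.\tag{6}$$
Each copy is modified at most $|\Sigma|$ times, so $Y_n^*=O(N\log N)$ surely.

*Compression.* For a law $\pi$, let $\Lambda_s(\pi)=\log\sum_z\pi(z)^{1-s}$. This quantity is additive over products. If $Z$ has law $\pi$, Markov's inequality gives
$$P\big(\pi(Z)<2^{-\gamma b}\big)\le2^{\Lambda_s(\pi)-s\gamma b}.\tag{7}$$
For the law of $S(t)$, the Rényi entropy $\Lambda_s/s$ decreases to $H(t)$ as $s\downarrow0$. For $s\le1/2$ it satisfies the conditions of (4). By dominated convergence we may fix $s$ so that its integral against $dt/t$ is at most $\mathcal H+\delta$.

Take $\gamma=\mathcal H+3\delta$. By (4) and (7), for each $n$ at most $2^{\gamma b}$ tuples of states carry all but $e^{-\Omega(b)}$ of the probability. Let $\mathcal T$ be the union of these sets over $0\le n\le N$.

The word given to copy $j$ has $\Lambda_{1/2}=O(\sqrt{p_j})$, so an ideal symbol has $\Lambda_{1/2}=O(b)$. By (7), $2^{O(b)}$ values carry all but $e^{-\Omega(b)}$ of its probability. It can therefore be generated from $O(b)$ uniform bits within total variation distance $e^{-\Omega(b)}$.

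*The automaton.* A symbol consists of these bits and a tag of $10\log N$ bits. The state consists of a tuple in $\mathcal T$, up to $n_0$ tags, a counter $Y$, and a flag. While fewer than $n_0$ tags are stored, each new tag is stored and adds 1 to $Y$. Afterwards, a symbol that modifies $K>0$ copies adds $K/\lambda$, where $\lambda$ is computed from the current tuple. The counter is rounded down to a multiple of $N^{-4}$ and capped at $N^2$.

In both phases the tuple is updated after the counter. If it would leave $\mathcal T$, the flag is set and the automaton ignores all further input. A repeated symbol changes nothing, and $Y=n$ surely for $n\le1$.

For large $C$, the automaton can be coupled to the ideal process so that $|Y-Y_n^*|\le N^{-3}$ outside an event of probability $Ne^{-\Omega(b)}+n_0^2N^{-10}\le N^{-9}$. Thus $\mathbb E(Y-Y_n^*)^2\le N^{-4}$. This proves the bias bound. For $n\ge2$ it also bounds the mean squared error by $1+o(1)$ times the right side of (6).

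The state takes $\gamma b+O(n_0\log N)$ bits, which is at most $M=\lceil(\mathcal H+4\delta)b\rceil$ for large $C$. Finally, $(\mathcal H+4\delta)/(2(1-3\delta)T)<\kappa+\eta$ for small $\delta$. □

Write $\beta(n)=\mathbb EY-n$ for the bias of the core. Each $\beta(n)$ is a dyadic rational with $O(N\log N)$ bits, and $\beta(0)=\beta(1)=0$. The transition table and the exact values $\beta(0),\ldots,\beta(N)$ take $N^{O(1)}$ bits.

## 5. EXISTING METHODS AS EXACT CORRECTIONS

### 5.1 Adaptive sampling

Our basic tool is Wegman's adaptive sampling [8] with room for two elements. We view it as a random descent in a tree, as in Knuth's estimator of tree size. Its unbiasedness then needs no assumption on the hash function. It can also measure the loss caused by replacing elements with short fingerprints, a standard way to save space [2].

Let $A\subseteq\{0,1\}^w$ be the set of elements seen, and fix $d\ge1$. Draw a 3-wise independent hash $g$ with $W=2w+d$ output bits. The *key* of $x$ is the string $(g(x),x)$. Its *fingerprint* $z(x)$ is the first $d$ bits of its key.

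Draw a uniform string of length $W+w$. Let $A_j$ contain the elements whose keys agree with this string in the first $j$ bits. A *sampler* stores $\tau=\min\{j:|A_j|\le2\}$ and $A_\tau$. It needs $O(w+d)$ bits. Every element it holds has been held since its first occurrence.

**THEOREM 6.** *Let $n=|A|$.*

*(a) For any fixed $A'\subseteq A$, the variable $Z(A')=2^\tau|A_\tau\cap A'|$ has mean $|A'|$ and second moment $O(n|A'|)$.*

*(b) The sampler can compute $\Gamma=2^\tau|A_\tau|-2^{\tau\wedge d}|z(A_{\tau\wedge d})|$, and*
$$\mathbb E(\Gamma\mid g)=n-|z(A)|,\qquad \mathbb E\Gamma^2=O(dn^32^{-d}).$$

PROOF. Given $g$, both $2^j|A_j\cap A'|$ and $2^{j\wedge d}|z(A_{j\wedge d})|$ are martingales in $j$, and $\tau$ is a bounded stopping time. This gives both means. If $\tau>d$, the second term of $\Gamma$ is $2^d$, so $\Gamma$ is always computable.

For (a), use $Z(A')^2\le2\cdot4^\tau|A_\tau\cap A'|$. If $x\in A_j$ and $\tau=j\ge1$, two other keys share their first $j-1$ bits with the key of $x$. Hence
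$$P(x\in A_j,\ \tau=j)\le2^{-j}\min\big(1,\,n^24^{-\min(j-1,W)}\big).$$
Multiplying by $4^j$ and summing over $j\le W+w$ gives $O(n)$ for each $x\in A'$.

For (b), first suppose $\tau\le d$. Then $\Gamma=2^\tau$ if $A_\tau$ is a pair with equal fingerprints, and $\Gamma=0$ otherwise. For a given pair this has probability at most $2^{-d}$ with $\tau=0$. It has probability at most $2^{-d}2^{-j}n2^{-(j-1)}$ with $\tau=j\ge1$. These cases contribute $O(dn^32^{-d})$.

If $\tau=j>d$, then $|\Gamma|\le2^{j+1}$. Since $P(\tau\ge j)\le n^38^{-\min(j-1,W)}$, these cases contribute $O(n^32^{-d})$. □

### 5.2 Audited banks

Splitting a set into small blocks to simulate full randomness is a known device [7]. So is adding a rarely sampled, reweighted correction to a cheap estimate [15]. A *bank* combines the two.

Let $m\to\infty$ and put $d=6\lceil\frac12\log m\rceil$. Let $N\le m^{1/100}$ satisfy $\log N=\Theta(\log m)$, and be small enough that the tables of the core take at most $\sqrt m$ bits. Let $B=\Theta(m/\log m)$ be a multiple of $N^2$.

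A bank reads $d$-bit fingerprints. An 8-wise independent hash assigns each fingerprint to one of $B$ blocks, each with probability at most $(1+o(1))/B$. A $2N$-wise independent hash assigns it a symbol. Block $i$ runs a core on these symbols, with output $Y_i$. Let $D_i$ be its number of distinct fingerprints.

For the symbol hash we use Thorup's result [16, Theorem 1 and Lemma 2]. For constant $c$ and a large alphabet $\Phi$, there is a $|\Phi|^{1/(5c)}$-wise independent family on $\Phi^c$ that takes $O(|\Phi|)$ words and constant evaluation time. Here $c=6$ and $|\Phi|=\Theta(\sqrt m)$, so $O(\sqrt m\log m)$ bits suffice.

Divide the blocks into groups of $N^2$, and audit one uniformly random block in each group. An audit keeps up to $N$ distinct fingerprints, an overflow flag, and its own sampler, which gives an estimate $Z_i$ of $D_i$. The bank reports
$$I=\sum_iY_i+N^2\sum_{i\text{ audited}}\psi_i,\qquad \psi_i=\begin{cases}-\beta(D_i)&\text{if }D_i\le N,\\ Z_i-Y_i&\text{if }D_i>N.\end{cases}$$
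The audits take $O(Bd/N)$ bits. The whole bank therefore takes $BM+o(B)$ bits.

**THEOREM 7.** *On any stream with $D$ distinct fingerprints, $\mathbb EI=D$ and, uniformly in $D$,*
$$\operatorname{Var}I\le\frac{D^2}B\left[(1+o(1))v+O\Big(\frac{(D/B)^6}{N^2}\Big)\right].$$

PROOF. Imagine an audit in every block, so that every $\psi_i$ is defined. Let $X_i=Y_i-\beta(D_i)$ if $D_i\le N$, and $X_i=D_i$ otherwise. Given the block and symbol hashes, $I$ has mean $\sum_iX_i$. Its expected conditional variance is at most $N^2\sum_i\mathbb E\psi_i^2$.

Now condition on the block hash alone. Any two blocks with at most $N$ fingerprints each receive fully independent symbols. The $X_i$ are therefore uncorrelated, with means $D_i$ and variances at most $vD_i(D_i-1)$. Since $\sum_iD_i=D$, we obtain $\mathbb EI=D$ and
$$\operatorname{Var}I\le v\sum_i\mathbb ED_i(D_i-1)+N^2\sum_i\mathbb E\psi_i^2.$$

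If $D_i\le N$, then $\psi_i^2\le N^{-4}D_i(D_i-1)$. Otherwise Theorem 6(a) bounds its conditional mean by $O(D_i^2+N^4)=O\big(N^{-4}\binom{D_i}8\big)$. The claim now follows from
$$\mathbb ED_i(D_i-1)\le(1+o(1))(D/B)^2,\qquad \mathbb E\tbinom{D_i}8=O((D/B)^8),$$
and $N^{-2}=o(v)$. □

## 6. THE AUDITED MARTINGALE ESTIMATOR

A bank is always unbiased, but it is accurate only while its blocks are lightly loaded. We therefore run banks at several sampling rates. As in [11], a rough estimate decides which rates to keep.

### 6.1 Construction

Fix $0<\eta<1$ and put $R=\lceil5/\eta\rceil$ and $m=\lceil\epsilon^{-2}\rceil$. Set
$$Q=2^{\lfloor(\log m)/a\rfloor},\qquad N=Q^{6(R+3)},$$
where the integer constant $a$ is large enough for the conditions of Section 5.2. Let $B$ be the least multiple of $N^2$ that is at least $(1+\eta)vm/R$. From now on, implied constants may depend on $\eta$.

**The clock.** Keep $2k-1$ registers, where $k=27a$. Each stores the largest number of leading zeros seen under its own pairwise independent $\lceil\log U\rceil$-bit hash, as in [1]. Let $\tilde n$ be 2 raised to their median. For $n\ge1$ put $\rho=\max(n/\tilde n,\tilde n/n)$.

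By the Markov and Chebyshev inequalities, one register errs by a factor above $y$ with probability $O(1/y)$. The median errs only if $k$ registers do, so
$$P(\rho>y)=O(y^{-k}).\tag{8}$$
The *clock* is the nondecreasing integer $c=\max(0,\lfloor\log_Q(\tilde n/B)\rfloor)$.

**The scales.** The algorithm keeps a *scale* for each integer $\ell$ with $c-R-1\le\ell\le c+a+1$. Scale $\ell$ draws fresh randomness when it is created. An 8-wise independent hash admits each element with probability $p_\ell=\min(1,Q^{-\ell})$. Admitted elements go to a sampler, which supplies their $d$-bit fingerprints and a correction $\Gamma_\ell$. The fingerprints go to a second, *backup* sampler.

While $\ell>c+3$, the distinct fingerprints are also kept in a waiting list of capacity $B/Q$. Once $\ell\le c+3$, the scale is *promoted*. Its list and all later fingerprints are then fed to a bank. Let $I_\ell$ be the bank's estimate, or the backup sampler's estimate if the list overflowed. Put
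$$E_\ell=(I_\ell+\Gamma_\ell)/p_\ell.$$

**Missed elements.** Let $O_\ell$ be the set of elements that occur only before scale $\ell$ is created. One global sampler reads the whole stream. With each element it holds, it records the clock at that element's latest occurrence. The element lies in $O_\ell$ exactly when this record is below $\ell-a-1$. Hence the global sampler can compute $Z(O_\ell)$.

The final estimate is
$$\hat n=\frac1R\sum_{\ell=c-R-1}^{c-2}\big(E_\ell+Z(O_\ell)\big).\tag{9}$$

**Algorithm 1** Processing one item.

```
function Update(item)
    update the registers and the clock c
    discard the scales below c-R-1
    create any missing scales in [c-R-1, c+a+1]
    promote any waiting scales that are at most c+3
    give item to every scale
    give (item, c) to the global sampler
end function
```

### 6.2 Analysis

Time is counted in operations on $\Theta(\log(U/\epsilon))$-bit words, including binary field arithmetic and drawing a random word. The fixed tables are built before the stream starts. Their size is included in the space bound, but the cost of building them is not.

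**THEOREM 8.** *For every $\eta>0$, $0<\epsilon<1$ and $U\ge2$, there is a randomized algorithm without a random oracle that always uses at most $(\kappa+\eta)\epsilon^{-2}+O_\eta(\log U)$ bits. On every stream fixed in advance with $n$ distinct elements,*
$$\mathbb E\hat n=n,\qquad\operatorname{Var}\hat n\le\epsilon^2n^2.$$
*It processes $L$ items in expected time $O_\eta(L+\epsilon^{-2})$, and answers a query in time $O_\eta(\epsilon^{-2})$.*

PROOF. We may assume that $m$ exceeds a constant depending on $\eta$, since raising it to that constant costs $O_\eta(1)$ bits. The empty stream gives $\hat n=0$, so let $n\ge1$. All bounds below are uniform in the stream and in $U$.

*Unbiasedness.* Condition on the hashes of the clock. This fixes the scales in (9), their creation and promotion times, and the sets $O_\ell$.

Let $D$ be the number of distinct elements admitted by scale $\ell$, and let $D'\le D$ be their number of distinct fingerprints. Condition also on its admission and fingerprint hashes. This fixes $D$, $D'$, and whether the list overflows.

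In either case $I_\ell$ has mean $D'$, by Theorem 6(a) or Theorem 7. The correction $\Gamma_\ell$ is conditionally independent of $I_\ell$ and has mean $D-D'$. Given the clock alone, $\mathbb ED=p_\ell(n-|O_\ell|)$ and $\mathbb EZ(O_\ell)=|O_\ell|$. Every summand of (9) therefore has mean $n$ for every outcome of the clock.

It follows that $\operatorname{Var}\hat n$ is the expected variance given the clock. Given the clock, the scales and the global sampler are independent, and
$$p_\ell^2\operatorname{Var}E_\ell\le\operatorname{Var}D+\mathbb EV_\ell+\mathbb E\Gamma_\ell^2.\tag{10}$$
Here $V_\ell$ is the variance of $I_\ell$ given the admission and fingerprint hashes. Write $x=np_\ell$, so that $\mathbb ED\le x$.

*A good clock.* Call the clock *good* if its error factor is at most $Q$ at the end of the stream, and also whenever the cardinality first reaches a number $BQ^i\in[nQ^{-R-a-3},n]$ with $i\ge0$. These are $O(1)$ fixed moments. By (8), the clock is bad with probability $O(Q^{-k})=O(m^{-27})$.

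Suppose the clock is good. Then $n<BQ^{c+2}$, and $n\ge BQ^{c-1}$ if $c\ge1$. Moreover, for $c-R-a-2\le j\le c$,
$$\text{fewer than }BQ^{j+1}\text{ distinct elements arrive before the clock reaches }j.\tag{11}$$
This is trivial if $j\le0$ or $BQ^{j+1}>n$. Otherwise $BQ^{j+1}$ is one of the checked cardinalities, and at that moment $\tilde n\ge BQ^j$.

Every scale in (9) now has $x\le BQ^{R+3}=BN^{1/6}$. If $p_\ell=1$, then $D\le x$ is deterministic. If $p_\ell<1$, then $x\ge BQ$, and $D$ is a sum of 8-wise independent indicators. In both cases $\mathbb ED^r\le(1+o(1))x^r$ for $r\le8$. The terms of (10) are bounded as follows.

1. $\operatorname{Var}D$ is zero if $p_\ell=1$. Otherwise it is at most $x\le x^2/(BQ)=o(x^2/m)$.
2. By Theorem 6(b), $\mathbb E\Gamma_\ell^2=O(dx^3/m^3)=o(x^2/m)$.
3. By Theorem 7, outcomes without overflow contribute at most $(x^2/B)\big((1+o(1))v+O(1/N)\big)$ to $\mathbb EV_\ell$.
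4. By (11) with $j=\ell-3$, the number of elements admitted before promotion has mean at most $B/Q^2$. Its eighth central moment is $O((B/Q^2)^4)$, so overflow has probability $O(B^{-4})$. On overflow, $V_\ell=O(D^2)$. By Cauchy–Schwarz this contributes $O(x^2/B^2)=o(x^2/m)$.

Thus $\operatorname{Var}E_\ell\le vn^2/B+o(n^2/m)$.

The set $O_\ell$ is empty if $\ell\le a+1$. Otherwise (11) with $j=\ell-a-1$ gives $|O_\ell|\le BQ^{\ell-a}\le nQ^{-a-1}$. By Theorem 6(a), $\mathbb EZ(O_\ell)^2=o(n^2/m)$. Given a good clock, the variance of $\hat n$ is therefore at most
$$\frac{vn^2}{RB}+o\Big(\frac{n^2}m\Big)\le\Big(\frac1{1+\eta}+o(1)\Big)\frac{n^2}m.\tag{12}$$

*A bad clock.* For any clock, Theorems 6 and 7 bound the right side of (10) by $O(\mathbb ED^8)=O(x+x^8)$. Hence $\operatorname{Var}E_\ell=O(n^2(x^{-1}+x^6))$. The definition of $c$ gives
$$\min(1,n/\tilde n)\le x\le BQ^{R+2}n/\tilde n,$$
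so $1/\rho\le x\le m^2\rho$. Also $\mathbb EZ(O_\ell)^2=O(n^2)$. The conditional variance of $\hat n$ is thus $O(n^2m^{12}\rho^6)$.

By (8), $\mathbb E\rho^{12}=O(1)$. By Cauchy–Schwarz, bad clocks contribute $O(n^2m^{12}m^{-27/2})=o(n^2/m)$. Together with (12), this gives $\operatorname{Var}\hat n\le n^2/m$ for large $m$.

*Space.* There are $R+5$ banks. The waiting lists take $O(Bd/Q)=o(m)$ bits. Outside the banks there are $O(1)$ samplers, registers and hash functions, each of $O(\log U+\log m)$ bits. Since $Mv=\kappa+\eta$, the total on every run is at most
$$(R+5)BM+o(m)+O(\log U)\le\big((1+\eta)^2(\kappa+\eta)+o(1)\big)m+O(\log U).$$
Starting from a smaller $\eta$ gives the stated bound.

*Time.* Store the waiting and audit lists as chained hash tables, with $O(d)$ bits per slot. Cores are updated by table lookup, and samplers by comparing common prefixes. Each item then takes constant expected time.

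Initialization, a query, and each change of the clock take $O(B)$ time. The number of changes is at most $c\le\tilde n/B$, and $\mathbb E\tilde n=O(n)$ by (8). All changes together therefore take expected time $O(n)=O(L)$. □

## 7. DISCUSSION AND FUTURE WORK

We have shown that $1.186<\kappa<1.629$, and the exact value remains to be found. Any single terminating process with a smaller ratio in (2) improves the numerical bound in Theorem 8, with no further work on hashing or bias.

Theorem 3 concerns area cutting processes. It is not a lower bound for all streaming algorithms. Our own algorithm can change state on a duplicate, and it is not claimed to be mergeable, so it does not conflict with the fixed-capacity bound of [10].

The results are asymptotic, and we report no experiments. The $O_\eta(\log U)$ term hides a very large constant. A practical version would need much cheaper audits and fewer scales.

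## 8. CONCLUSION

The guarantees of martingale counting do not require a random oracle. On streams fixed in advance, auditing gives exact unbiasedness and relative variance $\epsilon^2$ in at most $1.63\,\epsilon^{-2}+O(\log U)$ bits on every run. The leading constant can be brought arbitrarily close to the best that an area cutting process achieves with an oracle over a long range of cardinalities. For a given sketch, Theorems 1 and 2 bound what any other unbiased estimator can gain at a fixed cardinality and identify when the martingale estimator is exactly optimal.
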